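# AMBIGUOUS ABSOLUTE DEVIATION HAS NO CONIC COUNTERPART WITH SMALL CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study portfolio selection with finitely many return scenarios whose probabilities range over a Kullback–Leibler ball of radius $d$. The worst-case mean-variance objective has an exact formulation using three-dimensional cones. We show that the worst case of the absolute deviation minus $\gamma$ times the mean has, in general, no formulation of this kind. For every $k\ge2$, $0\le\gamma<2$, and $d>0$, we construct an instance with $n=2k+1$ assets and at most $3n+1$ scenarios whose epigraph cannot be represented by any finite number of convex cones of dimension at most $k+1$ and linear matrix inequalities of order at most $k$. For $\gamma\ge2$ the same holds at all sufficiently large radii. In particular, five assets suffice to rule out every exact model built from linear, second-order, exponential, and power cones. The dimension bound is optimal within a factor of two.

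**Key words.** worst-case risk, absolute deviation, Kullback–Leibler divergence, robust counterpart, conic representability

**AMS subject classifications.** 90C17, 90C25, 90C47, 91G10

## 1. Introduction

Calafiore [4] considered an investor who knows the possible return scenarios, but knows their probabilities only up to a prescribed Kullback–Leibler (KL) divergence from a nominal distribution. He gave algorithms for minimizing the worst case of two objectives, one based on the variance and one on the absolute deviation from the mean. Both algorithms nest a barrier method inside a cutting plane method. The absolute deviation is not concave in the probabilities, so it also needs a search over a grid of values of the mean.

For many risk measures, nested schemes have since been replaced by a *robust counterpart*, that is, a single convex program that describes the worst-case risk exactly. Ben-Tal et al. [2] did this for expectations over divergence balls, and exponential cone formulations of the KL case are given by Kocuk [9]. Postek, den Hertog, and Melenberg [11] treated a long list of risk measures that are nonlinear in the probabilities. Their method covers the variance and the absolute deviation from the median, but does not yield a counterpart for the absolute deviation from the mean. Jin, Laeven, and den Hertog [8] later obtained conic counterparts, of exponential size, for a range of concave distortion measures.

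Thus the variance problem of [4] is now one conic program. The absolute deviation problem is a linear program when the probabilities are known [10], and its robust version is convex in the portfolio. One may therefore expect it to have a conic counterpart as well, perhaps a large one.

The purpose of this paper is to show that, with the usual cones, it has none of any size. The obstruction does not depend on which cones a solver offers, only on their dimension. On suitable instances with $n$ assets, $n\ge5$ odd, every exact conic formulation contains a cone of dimension greater than $(n+1)/2$, while dimension $n+1$ is always enough. This holds at every positive radius when the weight $\gamma$ on the mean is less than $2$, a range that includes the pure absolute deviation and all the experiments of [4]. For $\gamma\geq2$, where the measure is coherent, we prove it for large radii.

The closest earlier lower bounds concern cones of matrices and polynomials. Fawzi [5] proved that the $3\times3$ positive semidefinite cone has no second-order cone representation. Averkov [1] and Saunderson [13] extended his argument to other cones having arbitrarily large neighborly configurations of extreme rays. We use their Ramsey argument, in a form that survives passage to a limit, because our neighborly configurations appear only under magnification near one portfolio. Looking for an obstruction in the lowest-order terms at a point is also the approach of Scheiderer [14].

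The main work is to show that a KL ball can produce the required local geometry. We construct portfolios whose worst case is flat, to any prescribed order, along the one direction in which concavity fails. The construction starts from a limiting problem with a continuum of worst cases and discretizes it by Gauss quadrature. The sign of the quadrature error ensures that the flat point is the global worst case.

Section 2 states the result. Section 3 defines flat worst cases, and section 4 derives the lower bound from their existence. Section 5 constructs them, and section 6 concludes. Three technical arguments are given in appendices.

**1.1. Notation.** We write $[R]=\{1,\dots,R\}$, $s_+=\max(s,0)$, and $\pi(A)=\sum_{i\in A}\pi_i$. The binary entropy and divergence are
$$
H(p)=-p\log p-(1-p)\log(1-p),\qquad
\mathrm{kl}(p,q)=-H(p)-p\log q-(1-p)\log(1-q).
$$
"Smooth" means infinitely differentiable.

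## 2. Preliminaries

An *instance* consists of return scenarios $r(1),\dots,r(T)\in\mathbb R^n$, a nominal probability vector $\eta>0$, a radius $d>0$, and a weight $\gamma\ge0$. Portfolios range over $\mathcal X=\{x\ge0:\mathbf 1^\top x=1\}$, and probability vectors range over
$$
\mathcal K(\eta,d)=\Big\{\pi\ge0:\ \mathbf 1^\top\pi=1,\ \ \mathrm{KL}(\pi,\eta)\doteq\sum_i\pi_i\log\frac{\pi_i}{\eta_i}\le d\Big\}.
$$
With $\mu(x,\pi)=\sum_i\pi_i\,r(i)^\top x$, the worst-case risk [4, (2.7)] is the convex function
$$
\Upsilon(x)=\max_{\pi\in\mathcal K(\eta,d)}\ \sum_{i=1}^T\pi_i\,\big|r(i)^\top x-\mu(x,\pi)\big|-\gamma\,\mu(x,\pi).
$$

### 2.1. Conic counterparts and the main result

**Definition 2.1.** A function $F:\mathcal X\to\mathbb R$ has a *counterpart over* the convex cones $C_1,\dots,C_m$ if its epigraph is an affine image of the intersection of $C_1\times\dots\times C_m$ with an affine subspace. A convex cone is *$k$-small* if it has dimension at most $k+1$, or is the cone of real positive semidefinite matrices of order at most $k$.

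Free auxiliary variables and linear inequalities correspond to one-dimensional cones. The cones and coefficients may depend on the instance in any way, and need not be efficiently computable.

*Remark* 1 (the variance). Put $w_i=r(i)^\top x$. By duality [2, 11], the worst case of the variance minus $\gamma$ times the mean is at most $\tau$ exactly when there exist $c,\nu,\lambda,u,s$ such that
$$
\nu+\lambda d\le\tau,\qquad \eta^\top s\le\lambda,\qquad (w_i-c)^2\le u_i+\nu+\gamma w_i,\qquad (u_i,\lambda,s_i)\in K_{\exp}\quad(i\in[T]).
$$
Here $K_{\exp}$ is the closure of $\{(u,\lambda,s):\lambda>0,\ \lambda e^{u/\lambda}\le s\}$. All these cones are $2$-small. Replacing $(w_i-c)^2$ by $|w_i-c|$ gives a counterpart for the absolute deviation from the median.

**Theorem 2.2.** *Let $k\ge2$, $n=2k+1$, and $\gamma\ge0$. There is $d_0=d_0(k,\gamma)\ge0$, with $d_0=0$ if $\gamma<2$, such that for every $d>d_0$ some instance with $n$ assets, at most $3n+1$ scenarios, radius $d$, and weight $\gamma$ has the following properties.*

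1. *$\Upsilon$ has no counterpart over finitely many $k$-small cones.*
2. *More strongly, for every $m$ there is $\Delta>0$ such that no function within $\Delta$ of $\Upsilon$ uniformly on $\mathcal X$ has a counterpart over $m$ $k$-small cones.*

*If scenarios may be repeated, with no bound on the number of repetitions, then $\eta$ can be taken uniform.*

Exponential and power cones are three-dimensional, and every second-order cone can be represented by three-dimensional ones [3]. The case $k=2$ therefore gives the following.

**Corollary 2.3.** *For every $0\le\gamma<2$ and $d>0$, there is an instance with five assets and at most sixteen scenarios for which $\Upsilon$ has no counterpart over finitely many linear, second-order, exponential, and power cones.*

*Remark* 2 (scope and sharpness). A convex subset of $\mathbb R^k$ is a slice of a cone of dimension at most $k+1$. Hence Theorem 2.2 excludes every finite convex formulation in which each nonlinear constraint depends on at most $k$ affine expressions. Conversely, $\Upsilon$ is positively homogeneous, so it always has a counterpart over the single cone $\{(x,\tau):x\ge0,\ \Upsilon(x)\le\tau\}$, of dimension $n+1$. On our instances, the least possible dimension of the largest cone thus lies between $(n+3)/2$ and $n+1$.

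## 3. Flat worst cases

Throughout, $g=\gamma/2$ and $N=4k+2$. We work with the loss vector $z=z(x)$, where $z_i=-r(i)^\top x$. Then $\Upsilon(x)=2V(z(x))$, with
$$
V(z)=\max_{\pi\in\mathcal K(\eta,d)}U(z,\pi),\qquad U(z,\pi)=\sum_i\pi_i(z_i-\pi^\top z)_++g\,\pi^\top z .
$$

Fix a partition of $[T]$ into nonempty sets $A$ and $B$. For $p=\pi(A)$, define
$$
U_A(z,\pi)=\sum_{i\in A}\pi_i(z_i-\pi^\top z)+g\,\pi^\top z
=(1-p+g)\sum_{i\in A}\pi_iz_i+(g-p)\sum_{i\in B}\pi_iz_i .
$$
We have $U_A\le U$. Equality holds if $\pi$ *separates* $z$, by which we mean
$$
\max_{i\in B}z_i<\pi^\top z<\min_{i\in A}z_i .
$$
If $z$ is the indicator vector of $A$, then $U$ and $U_A$ both equal
$$
f(p)\doteq p(1-p+g).
$$

For fixed $p$, the expression for $U_A$ is linear in $\pi$. Let
$$
G(z,p)=\max\{U_A(z,\pi):\ \pi\in\mathcal K(\eta,d),\ \pi(A)=p\},
$$
with value $-\infty$ if the set is empty. Then $G(z,p)\le V(z)$, and $G(\cdot,p)$ is a support function.

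For $0<p<1$ and $\lambda>0$, the maximum of $U_A(z,\pi)+\lambda(d-\mathrm{KL}(\pi,\eta))$ over probability vectors with $\pi(A)=p$ equals
$$
\Psi(z,p,\lambda)=\lambda\Big[d+H(p)+p\log\sum_{i\in A}\eta_ie^{(1-p+g)z_i/\lambda}+(1-p)\log\sum_{i\in B}\eta_ie^{(g-p)z_i/\lambda}\Big].\tag{3.1}
$$
This is the Gibbs variational formula applied to $A$ and to $B$. The maximizer $\hat\pi$ is proportional, within each set, to the corresponding summands in (3.1). Moreover,
$$
\partial_\lambda\Psi=d-\mathrm{KL}(\hat\pi,\eta),\qquad \partial_{z_i}\Psi=(1-p+g)\hat\pi_i\quad(i\in A).\tag{3.2}
$$
Consequently $G\le\Psi$, with equality whenever $\partial_\lambda\Psi=0$.

**Definition 3.1.** A vector $z^\circ$ is *flat* for $(\eta,d)$ if there are a partition $A,B$ and numbers $p^\circ\in(0,1)$, $\lambda^\circ>0$ with the following properties.

- **(F1)** $\partial_\lambda\Psi=0$ and $\partial_\lambda^2\Psi>0$ at $(z^\circ,p^\circ,\lambda^\circ)$.
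- **(F2)** Every maximizer $\pi$ of $U(z^\circ,\cdot)$ over $\mathcal K(\eta,d)$ separates $z^\circ$ and has $\pi(A)=p^\circ$.
- **(F3)** $\partial_p^jG(z^\circ,p^\circ)=0$ for $1\le j<N$, and $\partial_p^NG(z^\circ,p^\circ)<0$.
- **(F4)** The vectors $\partial_p^j\nabla_zG(z^\circ,p^\circ)$, $1\le j<N$, are linearly independent.

The derivatives exist because, by (F1) and the implicit function theorem, $G$ is smooth near $(z^\circ,p^\circ)$. It is also smooth in $\eta$ there.

**Lemma 3.2.** *Let $z^\circ$ be flat for $(\eta,d)$.*

1. *For each sufficiently small $\varrho>0$, we have $V(z)=\max_{|u|\le\varrho}G(z,p^\circ+u)$ for all $z$ near $z^\circ$.*
2. *For every probability vector $\eta'$ sufficiently close to $\eta$, some vector is flat for $(\eta',d)$.*

*Proof.* Since $d>0$, the compact set $\mathcal K(\eta,d)$ depends continuously on $\eta$. For $(\eta',z)$ near $(\eta,z^\circ)$, every maximizer $\pi$ is therefore close to a maximizer for $(\eta,z^\circ)$. By (F2), it separates $z$ and satisfies $|\pi(A)-p^\circ|\le\varrho$. Hence
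$$
V(z)=U_A(z,\pi)\le G(z,\pi(A))\le V(z),
$$
which proves the first assertion.

By (F4), the $N-1$ equations in (F3) can be solved for $z$ near $z^\circ$ when $\eta'$ is near $\eta$, keeping $p^\circ$ fixed. Conditions (F1), (F4), and the inequality in (F3) persist. Since $N$ is even, $p^\circ$ remains the unique maximizer of $G(z,\cdot)$ on a fixed small interval. The first paragraph then gives (F2). ∎

The next proposition is proved in section 5.

**Proposition 3.3.** *There is $d_0(k,\gamma)\ge0$, equal to zero if $\gamma<2$, such that for every $d>d_0$ there exist $T\le6k+4$, a probability vector $\eta>0$ in $\mathbb R^T$, and a vector that is flat for $(\eta,d)$.*

## 4. The lower bound

### 4.1. Sums of small matrices

Call an entrywise nonnegative matrix *$k$-small* if it has rank at most $k+1$, or if its entries are $\operatorname{tr}(\mathbf a_I\mathbf b_t)$ for positive semidefinite matrices $\mathbf a_I,\mathbf b_t$ of order $k$. The following is one direction of the factorization theorem of Gouveia, Parrilo, and Thomas [7].

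**Lemma 4.1.** *Suppose that $F$ has a counterpart over $m$ $k$-small cones. Let $e_I$ be finitely many points of its epigraph, and let $\ell_t$ be finitely many affine functions that are nonnegative on its epigraph. Then the matrix $(\ell_t(e_I))$ is a sum of $m+1$ $k$-small matrices.*

*Proof.* Let $C=\prod_j C_j$, and let $L$ be the affine subspace. Take a point in the relative interior of $C\cap L$, and replace each $C_j$ by its smallest face containing the $j$th component of that point. This leaves $C\cap L$ unchanged and makes $L$ meet the relative interior of $C$. The new cones are $k$-small up to linear isomorphism.

By Lagrangian duality [12, Theorem 28.2], the pullback of $\ell_t$ agrees on $C\cap L$ with $c_t+\sum_j\langle y_j,\mathbf b_t^j\rangle$, where $c_t\ge0$ and $\mathbf b^j_t$ lies in the dual of $C_j$ within its span. Evaluate this expression at preimages of the points $e_I$. ∎

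For a $k$-element set $I\subset[R]$, let
$$
P_I(t)=\prod_{i\in I}(t-i)^2 .
$$

**Lemma 4.2.** *For every $m$ there is $R$ such that the matrix $(P_I(t))$, indexed by the $k$-element sets $I\subset[R]$ and by $t\in[R]$, is not a limit of sums of $m$ $k$-small matrices.*

The proof, which follows [1, 13], is in Appendix A.

### 4.2. Proof of Theorem 2.2

Take a flat vector $z^\circ$ from Proposition 3.3, and put $\zeta(u)=\nabla_zG(z^\circ,p^\circ+u)$ for small $u$. Since $G(\cdot,p)$ is a support function bounded above by $V$,
$$
\zeta(u)^\top z^\circ=G(z^\circ,p^\circ+u),\qquad \zeta(u)^\top z\le V(z)\quad\text{for all }z.\tag{4.1}
$$

*The assets.* By (F4), there are linearly independent vectors $v_1,\dots,v_{2k}$ such that
$$
(\zeta(u)-\zeta(0))^\top v_j=-u^j+O(|u|^{2k+1}).
$$
Let the $n=2k+1$ assets have loss vectors
$$
z^\circ+v_1,\ \dots,\ z^\circ+v_{2k},\ \ z^\circ-\sum_jv_j .
$$
The vectors $z(x)$, $x\in\mathcal X$, then cover a neighborhood of $z^\circ$ in $z^\circ+\operatorname{span}(v_1,\dots,v_{2k})$. The number of scenarios is at most $6k+4=3n+1$.

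*The test portfolios.* Fix $m$, and take $R$ from Lemma 4.2 for $m+1$ summands. Let $h\downarrow0$. The constants below may depend on $R$, but not on $h$.

Write $P_I(t)=\sum_{j=0}^{2k}c_jt^j$, and define
$$
v=\sum_{j=1}^{2k}c_jh^{2k-j}v_j,\qquad \delta=h^{2k+1},\qquad z_I=z^\circ+\delta v,
$$
$$
\tau_I=V(z^\circ)+\delta\big(\zeta(0)^\top v+c_0h^{2k}\big).
$$
For small $h$, we have $z_I=z(x_I)$ with $x_I\in\mathcal X$. The choice of the $v_j$ gives
$$
V(z^\circ)+\delta\,\zeta(u)^\top v=\tau_I-\delta\prod_{i\in I}(u-ih)^2+\delta\,\theta(u),\qquad|\theta(u)|\le C|u|^{2k+1}.\tag{4.2}
$$

We first bound the risk of $x_I$. Fix a small $\varrho\le 1/(4^kC)$. By Taylor's formula and $G\le V$, uniformly for $|u|\le\varrho$,
$$
G(z_I,p^\circ+u)\le V(z^\circ)+\delta\,\zeta(u)^\top v+O(\delta^2).
$$
If $2Rh\le|u|\le\varrho$, the product in (4.2) is at least $(|u|/2)^{2k}\ge|\theta(u)|$. If $|u|\le2Rh$, then $\delta\,\theta(u)=O(h^{N})$. Also $\delta^2=h^N$. Lemma 3.2 therefore gives
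$$
V(z_I)\le\tau_I+C'h^N .\tag{4.3}
$$

Next, (F2) and (F3) give $G(z^\circ,p^\circ+th)=V(z^\circ)+O(h^N)$ for $t\in[R]$. Combining this with (4.1) and (4.2), we obtain
$$
\zeta(th)^\top z_I=\tau_I-h^{N-1}P_I(t)+O(h^N).\tag{4.4}
$$

*The contradiction.* Suppose that assertion 2 fails for this $m$. For every $h>0$ there is then a function $F_h$, within $h^N$ of $\Upsilon/2$, with a counterpart over $m$ $k$-small cones. By (4.3), the points
$$
e_I=\big(x_I,\ \tau_I+(C'+1)h^N\big)
$$
lie in its epigraph. By (4.1), the affine functions
$$
\ell_t(x,\tau)=\tau-\zeta(th)^\top z(x)+h^N
$$
are nonnegative on that epigraph. Lemma 4.1 shows that $(h^{1-N}\ell_t(e_I))$ is a sum of $m+1$ $k$-small matrices. By (4.4), it converges to $(P_I(t))$, contradicting Lemma 4.2. This proves assertion 2, and hence assertion 1.

*Uniform nominal distribution.* By Lemma 3.2, we may take $\eta$ rational before choosing the assets. Repeat scenario $i$ a number of times proportional to $\eta_i$, and give all copies equal nominal probability. Merging copies cannot increase the divergence, and splitting probabilities equally among copies preserves it. Thus $\Upsilon$ is unchanged. ∎

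## 5. Constructing flat worst cases

### 5.1. A perturbation lemma

Consider a family of data $(z,\eta,d,A,B)$ depending on a small $\varepsilon>0$ and on a vector $\omega$ near some $\omega^\circ\in(0,\infty)^N$. We assume that $1,\dots,N\in A$. Given $p_0\in(0,1)$ and $\bar\lambda=\bar\lambda(\varepsilon)>0$, rescale by
$$
p=p_0+\varepsilon\xi,\qquad\lambda=\bar\lambda(1+\varepsilon l),\qquad
\Phi_\varepsilon(\xi,l;\omega)=\frac{\Psi(z,p,\lambda)-f(p_0)}{\varepsilon^2}.\tag{5.1}
$$
We impose three hypotheses.

**(H1)** The functions $\Phi_\varepsilon$ and $\varepsilon^{-2}\lambda\hat\pi_i$, $i\le N$, extend to $\varepsilon=0$, smoothly in $(\varepsilon,\xi,l,\omega)$. At $\varepsilon=0$,
$$
\varepsilon^{-2}\lambda\hat\pi_i=\omega_i\,\partial_{\omega_i}\Phi_0=\omega_i\,\chi\,e^{ay_i}.
$$
Here the numbers $y_i$ are distinct, $a$ is a linear function of $(\xi,l)$, and $\chi$ is a smooth positive function that does not depend on $i$.

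**(H2)** There are a smooth curve $l=l^*(\xi)$, $\xi\in\mathbb R$, and a number $\xi_0$ such that, near the curve, $\Phi_0(\cdot\,;\omega^\circ)=\Phi^*-E$ for smooth functions with these properties.

- On the curve, $\Phi^*$ equals a constant $\Phi^\circ$, $\partial_l\Phi^*=0$, and $\partial_l^2\Phi^*>0$.
- All derivatives of $E$ of order less than $N$ vanish at $(\xi_0,l^*(\xi_0))$.
- Along the curve, $E>0$ for $\xi\ne\xi_0$, the zero of $E$ at $\xi_0$ has order exactly $N$, and $da/d\xi\ne0$ at $\xi_0$.

**(H3)** For each $c>0$ there is $C$ such that, for small $\varepsilon$ and $\omega$ near $\omega^\circ$, every $\pi\in\mathcal K(\eta,d)$ with $U(z,\pi)\ge f(p_0)-c\varepsilon^2$ separates $z$ and satisfies $|\pi(A)-p_0|\le C\varepsilon$.

**Lemma 5.1.** *Under (H1)–(H3), there is a continuous function $\omega(\varepsilon)$ with $\omega(0)=\omega^\circ$ such that, for all small $\varepsilon>0$, the corresponding vector $z$ is flat for $(\eta,d)$.*

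*Proof.* For $(\varepsilon,\xi,\omega)$ near $(0,\xi_0,\omega^\circ)$, the equation $\partial_l\Phi_\varepsilon=0$ has a smooth solution $l$ near $l^*(\xi_0)$, at which $\partial_l^2\Phi_\varepsilon>0$. Let $\Gamma_\varepsilon(\xi;\omega)$ be the value of $\Phi_\varepsilon$ there. For $\varepsilon>0$ this gives (F1), and
$$
G(z,p_0+\varepsilon\xi)=f(p_0)+\varepsilon^2\,\Gamma_\varepsilon(\xi;\omega).
$$

At $\varepsilon=0$ and $\omega=\omega^\circ$, the solution is $l^*(\xi)+O(|\xi-\xi_0|^{N-1})$ by (H2). Hence, for some $c_1>0$,
$$
\begin{aligned}
\Gamma_0(\xi;\omega^\circ)&=\Phi^\circ-E(\xi,l^*(\xi))+O(|\xi-\xi_0|^{2N-2})\\
&=\Phi^\circ-c_1(\xi-\xi_0)^N+O(|\xi-\xi_0|^{N+1}).
\end{aligned}
$$

By (H1), $\partial_{\omega_i}\Gamma_0=\chi e^{ay_i}$, evaluated along the solution. These $N$ functions of $\xi$ have nonzero Wronskian at $\xi_0$, because the $y_i$ are distinct, $\chi>0$, and $da/d\xi\neq0$. Thus the map
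$$
\omega\mapsto\big(\partial_\xi^j\Gamma_0(\xi_0;\omega)\big)_{1\le j<N}
$$
vanishes at $\omega^\circ$ and has surjective derivative there. The implicit function theorem supplies $\omega(\varepsilon)$ for which the same $N-1$ derivatives of $\Gamma_\varepsilon$ vanish. The $N$th derivative stays negative on a fixed interval $|\xi-\xi_0|\le\varrho$. This proves (F3) with $p^\circ=p_0+\varepsilon\xi_0$, and shows that $\xi_0$ is the unique maximizer of $\Gamma_\varepsilon$ on that interval.

By (H1) and continuity, the functions $\varepsilon^{-2}\lambda\hat\pi_i$, $i\le N$, have nonzero Wronskian along the solution for small $\varepsilon$. By (3.2), the functions $\partial_{z_i}G$ differ from them by a common nonvanishing factor. Their Wronskian is therefore nonzero too, which implies (F4).

Finally, let $\pi$ maximize $U(z,\cdot)$. Its value is at least $G(z,p^\circ)=f(p_0)+O(\varepsilon^2)$. By (H3), $\pi$ separates $z$ and $\pi(A)=p_0+\varepsilon\xi$ with $|\xi|\le C$. In particular,
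$$
G(z,\pi(A))\ge U(z,\pi)\ge G(z,p^\circ).\tag{5.2}
$$
On the compact set where $|\xi|\le C$ and $|\xi-\xi_0|\ge\varrho$, the inequality $G\le\Psi$ gives, uniformly,
$$
\frac{G(z,p_0+\varepsilon\xi)-f(p_0)}{\varepsilon^2}\le\Phi_\varepsilon(\xi,l^*(\xi);\omega(\varepsilon))=\Phi^\circ-E(\xi,l^*(\xi))+o(1).
$$
Here $E$ is bounded away from zero, whereas $\Gamma_\varepsilon(\xi_0;\omega(\varepsilon))\to\Phi^\circ$. So (5.2) forces $|\xi-\xi_0|<\varrho$, and then $\xi=\xi_0$. This is (F2). ∎

### 5.2. Gauss quadrature and proof of Proposition 3.3

We obtain (H2) from the following classical fact. Let $\nu$ be a finite positive measure with infinite support in an interval $Y$, and suppose that its Laplace transform is finite on an open interval $J\ni0$. Its $M$-point Gauss rule has distinct nodes $y_i$ in the interior of $Y$, has positive weights $\nu_i$, and is exact for polynomials of degree less than $2M$; see [15].

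**Lemma 5.2.** *The function $s\mapsto\int e^{sy}d\nu(y)-\sum_i\nu_ie^{sy_i}$ is positive on $J\setminus\{0\}$ and has a zero of order exactly $2M$ at $0$.*

*Proof.* For $s\ne0$, the $2M$th derivative of $y\mapsto e^{sy}$ is positive. Hence $e^{sy}$ exceeds its Hermite interpolant, with double nodes $y_i$, except at those nodes. Integration gives positivity. The quadrature error vanishes on $1,y,\dots,y^{2M-1}$, and on $y^{2M}$ it equals $\int\prod_i(y-y_i)^2d\nu>0$. This gives the order of the zero. ∎

*Proof of Proposition 3.3.* For $\gamma<2$ and any prescribed $d>0$, Appendix B gives a family with radius $d$ and $6k+4$ scenarios that satisfies (H1)–(H3). Lemma 5.1 applies.

For $\gamma\ge2$, Appendix C gives such a family with $6k+3$ scenarios. Its radius is continuous in $(\varepsilon,\omega)$ and tends to infinity as $\varepsilon\downarrow0$, uniformly for $\omega$ near $\omega^\circ$. Along $\omega(\varepsilon)$, the radius therefore takes every sufficiently large value. ∎

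## 6. Conclusions

The two problems of [4] differ in a way that reformulation with small cones cannot remove. The variance problem always has an exact model with three-dimensional cones. The absolute deviation problem can require a cone whose dimension exceeds half the number of assets. On the same instances, approximate models with small cones must grow without bound as their error tends to zero.

The theorem concerns formulations and does not bound the running time of iterative methods. We have not estimated the magnitudes of the data in the instances or the rate of growth of approximate models. We also leave open the case of small radii when $\gamma\ge2$, and whether exponential cones combined with linear matrix inequalities of unrestricted order always suffice.

## Appendix A. Proof of Lemma 4.2

We first remove the limit. Nonnegative summands of a convergent sequence of sums are bounded. After passing to a subsequence, we may assume that each summand converges and is always of the same one of the two types.

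Rank at most $k+1$ is preserved in the limit. For the semidefinite type we use a standard normalization; see [6]. Compress all factors to the range of $\sum_t\mathbf b_t$, and apply a congruence that makes this sum the identity on its range. Then $\operatorname{tr}\mathbf a_I$ equals the sum of row $I$, so all factors are bounded and have convergent subsequences.

It is therefore enough to exclude an identity
$$
P_I(t)=\sum_{j=1}^mM^j_{I,t},\qquad M^j_{I,t}=\langle\mathbf a^j_I,\mathbf b^j_t\rangle\ge0,
$$
where, for each $j$, the factors are either vectors in $\mathbb R^{k+1}$ or positive semidefinite matrices of order $k$.

Let $W_t^j$ be the span of $\mathbf b_t^j$ in the first case and its range in the second. Since $M^j_{I,i}=0$ for $i\in I$, the factor $\mathbf a_I^j$ annihilates $\sum_{i\in I}W_i^j$. If $R$ is large, repeated use of Ramsey's theorem gives a set $S\subset[R]$ of size $k+2$ such that, for every $j$:

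- for $J\subset S$, the dimension of $\sum_{t\in J}W^j_t$ depends only on $|J|$, say it equals $D_j(|J|)$;
- the factors $\mathbf a_I^j$, $I\subset S$, are either all zero or all nonzero.

We claim that $M^j_{I,t}=0$ whenever $I\subset S$ and $t\in S$. If $D_j(k+1)=D_j(k)$, then $W_t^j\subset\sum_{i\in I}W_i^j$, and the claim follows.

Otherwise, submodularity of dimension shows that the increments of $D_j$ are nonincreasing, so $D_j(k+1)\ge k+1$. The factors must then be vectors, and any $k+1$ of the $\mathbf b_t^j$, $t\in S$, form a basis. There is thus a relation $\sum_{t\in S}\vartheta_t\mathbf b^j_t=0$ with all coefficients nonzero. Choose $s\ne t$ with $\vartheta_s\vartheta_t>0$, and put $I=S\setminus\{s,t\}$. Then
$$
\vartheta_sM^j_{I,s}+\vartheta_tM^j_{I,t}=0,
$$
so both entries vanish. Hence $\mathbf a^j_I$ annihilates a basis and is zero. By the choice of $S$, all the factors $\mathbf a^j_I$ with $I\subset S$ are zero, proving the claim.

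The claim contradicts $P_I(t)>0$ for $t\in S\setminus I$. ∎

## Appendix B. A family for $\gamma<2$ and any radius

The family has two ordinary scenarios, together with rare and very large losses and gains.

**The data.** Here $0\le g<1$, and $f$ attains its maximum at $p^*=(1+g)/2\in(g,1)$. Choose $p_0\in(g,p^*)$ close to $p^*$; how close depends only on $g$ and is specified in the verification of (H3). Choose $q\in(0,p_0)$ with $\mathrm{kl}(p_0,q)=d$. Define the positive numbers
$$
\alpha=1-p_0+g,\qquad\beta=p_0-g,\qquad f_1=f'(p_0)=2(p^*-p_0),\qquad
\bar\lambda=\frac{f_1}{\partial_p\mathrm{kl}(p_0,q)}.
$$
They satisfy $\alpha+\beta=1$ and $\alpha-f_1=p_0$.

For positive numbers $y_i,y_i',\omega_i,\omega_i'$ chosen below, use the following scenarios.

| Set | Number | Loss | Unnormalized mass |
|---|---|---|---|
| $A$ | $N$ | $1+y_i/\varepsilon$ | $q\,\varepsilon^2\omega_i\,e^{-\alpha y_i/(\bar\lambda\varepsilon)}$ |
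| $A$ | $1$ | $1$ | $q$ |
| $B$ | $1$ | $0$ | $1-q$ |
| $B$ | $2k$ | $-y_i'/\varepsilon$ | $(1-q)\,\varepsilon^2\omega'_i\,e^{-\beta y'_i/(\bar\lambda\varepsilon)}$ |

Divide the masses by their sum $Z$ to obtain $\eta$. As $\varepsilon\downarrow0$, $\log Z$ and all its derivatives vanish faster than any power of $\varepsilon$.

**Verification of (H1).** Put $L_+(a)=\sum_i\omega_ie^{ay_i}$ and $L_-(b)=\sum_i\omega_i'e^{by_i'}$. Formula (3.1) becomes
$$
\Psi=f(p)+\lambda\Big[d-\log Z-\mathrm{kl}(p,q)+p\log\big(1+\varepsilon^2L_+(a_\varepsilon)\big)+(1-p)\log\big(1+\varepsilon^2L_-(b_\varepsilon)\big)\Big],
$$
where, under (5.1),
$$
a_\varepsilon=\frac a{1+\varepsilon l},\qquad b_\varepsilon=\frac b{1+\varepsilon l},\qquad
a=-\frac{\xi+\alpha l}{\bar\lambda},\qquad b=\frac{\xi-\beta l}{\bar\lambda}.
$$
The terms of order $\varepsilon$ cancel by the choice of $\bar\lambda$. Thus $\Phi_\varepsilon$ extends smoothly, with
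$$
\Phi_0=Q+\bar\lambda p_0L_+(a)+\bar\lambda(1-p_0)L_-(b),\qquad Q=-\xi(\kappa\xi+f_1l),\tag{B.1}
$$
where $\kappa=1+\bar\lambda/(2p_0(1-p_0))$. For $i\le N$,
$$
\hat\pi_i=\frac{p\,\varepsilon^2\omega_ie^{a_\varepsilon y_i}}{1+\varepsilon^2L_+(a_\varepsilon)}.
$$
So (H1) holds with $\chi=\bar\lambda p_0$, provided that the $y_i$ are distinct.

**Verification of (H2).** We have $\xi=\bar\lambda(\alpha b-\beta a)$ and $l=-\bar\lambda(a+b)$. Set $\alpha'=\kappa\alpha-f_1>0$ and $\beta'=\kappa\beta+f_1>0$. Then
$$
Q(a,b)=-\bar\lambda^2(\alpha b-\beta a)(\alpha'b-\beta'a)=c_0ab-\tfrac12c_+a^2-\tfrac12c_-b^2
$$
with $c_0,c_+,c_->0$. This quadratic form is nondegenerate, since $\alpha\beta'-\alpha'\beta=f_1\ne0$.

For $s<1$, define
$$
\Lambda_\pm^*(s)=\tfrac12c_\pm s^2-c_0\big(s+\log(1-s)\big).
$$
These functions and their first derivatives vanish at zero. Their second derivatives, $c_\pm+c_0(1-s)^{-2}$, are the Laplace transforms of the positive measures
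$$
\nu_\pm=c_\pm\delta_0+c_0\,ye^{-y}\,dy\quad\text{on }[0,\infty),
$$
where $\delta_0$ is the unit mass at zero.

Let $(y_i,\nu_i)$ be the $N$-point Gauss rule for $\nu_+$, and let $(y_i',\nu_i')$ be the $2k$-point rule for $\nu_-$. Put
$$
\Lambda_+(s)=\sum_i\frac{\nu_i}{y_i^{2}}\big(e^{sy_i}-1-sy_i\big),
$$
and define $\Lambda_-$ in the same way from $(y_i',\nu_i')$. Integrating Lemma 5.2 twice shows that $E_\pm=\Lambda^*_\pm-\Lambda_\pm$ is positive for $s<1$, $s\ne0$. At zero, $E_-$ vanishes to order exactly $4k+2=N$, and $E_+$ to order $2N+2$.

Since $Q$ is nondegenerate, there is a point $(a_0,b_0)$ with
$$
\nabla Q(a_0,b_0)=-\Big(\sum_i\frac{\nu_i}{y_i},\ \sum_i\frac{\nu_i'}{y_i'}\Big).
$$
Choose
$$
\omega_i^\circ=\frac{\nu_i\,e^{-a_0y_i}}{\bar\lambda p_0\,y_i^2},\qquad
\omega_i'=\frac{\nu_i'\,e^{-b_0y_i'}}{\bar\lambda(1-p_0)\,y_i'^2}.
$$
With $\tilde a=a-a_0$ and $\tilde b=b-b_0$, the linear terms in (B.1) cancel. For $\tilde a,\tilde b<1$ and $w=(1-\tilde a)(1-\tilde b)$, we obtain
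$$
\begin{aligned}
\Phi_0(\cdot\,;\omega^\circ)&=\text{const}+Q(\tilde a,\tilde b)+\Lambda_+(\tilde a)+\Lambda_-(\tilde b)\\
&=\underbrace{\text{const}+c_0(w-\log w)}_{\Phi^*}-\underbrace{\big(E_+(\tilde a)+E_-(\tilde b)\big)}_{E}.
\end{aligned}
$$

Fix $\xi$. Both $1-\tilde a$ and $1-\tilde b$ are affine and strictly increasing in $l$. On the half-line where both are positive, $w$ increases from $0$ to $\infty$ with positive derivative. Hence $w=1$ defines a smooth curve $l^*(\xi)$, $\xi\in\mathbb R$. On it, $\Phi^*$ is constant and has a nondegenerate minimum in $l$.

This curve passes through $\tilde a=\tilde b=0$ at exactly one value $\xi_0$. Its tangent there, in the coordinates $(a,b)$, is a nonzero multiple of $(1,-1)$. The properties of $E_\pm$ now give (H2).

**Verification of (H3).** For $\pi\in\mathcal K(\eta,d)$, put $p=\pi(A)$, $D=p_0-p$, and
$$
S_+=\sum_{i\in A}\pi_i(z_i-1)\ge0,\qquad S_-=-\sum_{i\in B}\pi_iz_i\ge0 .
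$$
Apply the Gibbs inequality on $A$ with exponent $\alpha(z_i-1)/\bar\lambda$, and on $B$ with exponent $-\beta z_i/\bar\lambda$. It gives
$$
\mathrm{KL}(\pi,\eta)\ge\mathrm{kl}(p,q)+\frac{\alpha S_++\beta S_-}{\bar\lambda}-O(\varepsilon^2).
$$
By convexity, $\bar\lambda\,(d-\mathrm{kl}(p,q))\le f_1D$. Therefore
$$
\alpha S_++\beta S_-\le f_1D+O(\varepsilon^2).\tag{B.2}
$$

Suppose that $U(z,\pi)\ge f(p_0)-c\varepsilon^2$. The function $U(\cdot,\pi)$ is $(1+g)$-Lipschitz in the norm of $L^1(\pi)$. Comparing $z$ with the indicator of $A$ yields $U(z,\pi)\le f(p)+2(S_++S_-)$. Together with (B.2), this gives
$$
S_++S_-\le\frac{f_1}{\min(\alpha,\beta)}+O(\varepsilon^2),\qquad
(p-p^*)^2\le(p_0-p^*)^2+2(S_++S_-)+O(\varepsilon^2).
$$
As $p_0\uparrow p^*$, we have $f_1\to0$, while $\alpha$ and $\beta$ have positive limits. We can thus fix $p_0$, depending only on $g$, so that these inequalities force
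$$
\pi^\top z=p+S_+-S_-\in(0,1)
$$
for small $\varepsilon$. Then $\pi$ separates $z$.

It follows that
$$
U(z,\pi)=f(p)+\alpha S_++\beta S_-+D(S_+-S_-).
$$
Since $f(p)=f(p_0)-f_1D-D^2$, inequality (B.2) gives
$$
-c\varepsilon^2\le-D^2+D(S_+-S_-)+O(\varepsilon^2).
$$
If $D<0$, then (B.2) already implies $|D|=O(\varepsilon^2)$. If $D\ge0$, it implies $DS_+\le(f_1/\alpha)D^2+O(\varepsilon^2)$. Because $1-f_1/\alpha=p_0/\alpha>0$, we conclude that $D=O(\varepsilon)$. ∎

## Appendix C. A family for $\gamma\ge2$ and large radii

Here the scenarios form two narrow clusters.

**The data.** Let $g\ge1$, $p_0=1/2$, $\bar\lambda=\varepsilon^2$, and $\theta_\pm=g\pm1/2$. Let $(y_i,\omega_i^\circ)$ be the $N$-point Gauss rule for the standard normal law. Let $(y_i',\omega_i')$ be the $(2k+1)$-point rule for the centered normal law with variance $\sigma^2=2\theta_++1/(2g)$. Use the following scenarios.

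| Set | Number | Loss | Unnormalized mass |
|---|---|---|---|
| $A$ | $N$ | $1+\varepsilon y_i$ | $\omega_i\,e^{-(g+\theta_+\varepsilon y_i)/\varepsilon^2}$ |
| $B$ | $2k+1$ | $\varepsilon y_i'$ | $\omega_i'\,e^{-\theta_-y_i'/\varepsilon}$ |

Divide the masses by their sum $Z$, and take
$$
d=\frac{g}{2\varepsilon^2}+\log Z .
$$
Since $\log Z=O(1/\varepsilon)$, this radius tends to infinity as $\varepsilon\downarrow0$.

**Verification of (H1).** Define $L_\pm$ as in Appendix B, and put $a=-\xi-\theta_+l$ and $b=-\xi-\theta_-l$. Substitution in (3.1) and (5.1) gives
$$
\Phi_\varepsilon=-\xi^2-g\xi l+(1+\varepsilon l)\Big[H(p)+p\log L_+\Big(\frac a{1+\varepsilon l}\Big)+(1-p)\log L_-\Big(\frac b{1+\varepsilon l}\Big)\Big].
$$
For $i\le N$, we have $\hat\pi_i=p\,\omega_ie^{a_\varepsilon y_i}/L_+(a_\varepsilon)$, where $a_\varepsilon=a/(1+\varepsilon l)$. Thus (H1) holds with $\chi=1/(2L_+(a))$.

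**Verification of (H2).** We have $l=b-a$ and $\xi=\theta_-a-\theta_+b$, so
$$
-\xi^2-g\xi l=\tfrac12\big(\theta_-a^2-ab-\theta_+b^2\big).
$$
At $\omega=\omega^\circ$, define
$$
E_+(a)=\tfrac14a^2-\tfrac12\log L_+(a),\qquad E_-(b)=\tfrac14\sigma^2b^2-\tfrac12\log L_-(b).
$$
By Lemma 5.2, these functions are positive away from zero. They vanish at zero to orders $2N$ and $N$, respectively. The choice of $\sigma^2$ gives
$$
\Phi_0(\cdot\,;\omega^\circ)=\underbrace{\log2+\frac{(2ga-b)^2}{8g}}_{\Phi^*}-\underbrace{\big(E_+(a)+E_-(b)\big)}_{E}.
$$
Take the curve $b=2ga$. We have $\partial_l(2ga-b)=-(2g^2+\tfrac12)\ne0$, and on the curve $\xi=-(2g^2+\tfrac12)a$. Hence (H2) holds with $\xi_0=0$.

**Verification of (H3).** Put $p=\pi(A)$, $S_+=\sum_{i\in A}\pi_i(z_i-1)$, and $S_-=\sum_{i\in B}\pi_iz_i$. Both sums are $O(\varepsilon)$. Directly from the masses,
$$
\mathrm{KL}(\pi,\eta)=\log Z+\frac{gp+\theta_+S_++\theta_-S_-}{\varepsilon^2}+O(1).
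$$
Every $\pi\in\mathcal K(\eta,d)$ therefore satisfies
$$
g(p-\tfrac12)+\theta_+S_++\theta_-S_-\le O(\varepsilon^2).\tag{C.1}
$$
In particular, $p\le\frac12+O(\varepsilon)$. Also, $U(z,\pi)=f(p)+O(\varepsilon)$, and $f$ is strictly increasing on $[0,1]$. Hence the inequality $U(z,\pi)\ge f(\frac12)-c\varepsilon^2$ forces $p\to\frac12$ uniformly, and $\pi$ separates $z$ for small $\varepsilon$. Using (C.1), we then obtain
$$
\begin{aligned}
U(z,\pi)&=f(p)+\theta_+S_++\theta_-S_--(p-\tfrac12)(S_++S_-)\\
&\le f(\tfrac12)-(p-\tfrac12)^2+O\big(\varepsilon|p-\tfrac12|+\varepsilon^2\big).
\end{aligned}
$$
It follows that $p-\frac12=O(\varepsilon)$. ∎

## REFERENCES

[1] G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM J. Appl. Algebra Geom., 3 (2019), pp. 128–151.

[2] A. Ben-Tal, D. den Hertog, A. De Waegenaere, B. Melenberg, and G. Rennen, *Robust solutions of optimization problems affected by uncertain probabilities*, Management Sci., 59 (2013), pp. 341–357.

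[3] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, Philadelphia, 2001.

[4] G. C. Calafiore, *Ambiguous risk measures and optimal robust portfolios*, SIAM J. Optim., 18 (2007), pp. 853–877.

[5] H. Fawzi, *On representing the positive semidefinite cone using the second-order cone*, Math. Program., 175 (2019), pp. 109–118.

[6] H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas, *Positive semidefinite rank*, Math. Program., 153 (2015), pp. 133–177.

[7] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res., 38 (2013), pp. 248–264.

[8] G. Jin, R. J. A. Laeven, and D. den Hertog, *Robust Optimization of Rank-Dependent Models with Uncertain Probabilities*, preprint, arXiv:2502.11780, 2025.

[9] B. Kocuk, *Conic Reformulations for Kullback–Leibler Divergence Constrained Distributionally Robust Optimization and Applications*, preprint, arXiv:2007.05966, 2020.

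[10] H. Konno and H. Yamazaki, *Mean-absolute deviation portfolio optimization model and its applications to Tokyo stock market*, Management Sci., 37 (1991), pp. 519–531.

[11] K. Postek, D. den Hertog, and B. Melenberg, *Computationally tractable counterparts of distributionally robust constraints on risk measures*, SIAM Rev., 58 (2016), pp. 603–650.

[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[13] J. Saunderson, *Limitations on the expressive power of convex cones without long chains of faces*, SIAM J. Optim., 30 (2020), pp. 1033–1047.

[14] C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 26–44.

[15] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, Providence, RI, 1975.
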